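\documentclass{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cC{{\mathcal C}}
\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}
\def\cQ{{\mathcal Q}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\MC}{\operatorname{MacroCov}}
\newcommand{\LW}{\cC_{\mathrm{LW}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Macro-coverage guarantees when most classes are never observed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Macro-coverage gives rare and common classes the same weight, but in long-tailed problems many rare classes have no calibration example. Label-weighted conformal prediction counts these classes as uncovered, and so it returns the entire label space once their total weight exceeds the miscoverage level $\alpha$. In this work, we strengthen its coverage theorem so that unobserved classes can be credited with coverage, and we certify such a credit from the observed classes alone. The resulting sets have macro-coverage at least $1-\alpha$ for every distribution and are never larger than the label-weighted sets. With $K$ classes, they approach the oracle sets as soon as the expected number of examples in a rare class is large compared with $1/\log K$. This allows all but a vanishing fraction of the classes to be unobserved. We bound the remaining overcoverage by a Christoffel function of the label distribution. A matching lower bound shows that this quantity is locally optimal at every label distribution, up to a factor $1+\varepsilon$ in the sample size.
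\end{abstract}

\section{Introduction}

Split conformal prediction uses $n$ calibration examples to turn a score function into prediction sets whose coverage does not depend on the quality of the model \citep{vovk}. In classification with a long-tailed label distribution, the usual marginal guarantee says little about rare classes. For this reason, \citet{ding} proposed to measure a prediction set $\cC:\cX\to2^{\cY}$ by its \emph{macro-coverage},
\[
\MC(\cC)=\frac1{|\cY|}\sum_{y\in\cY}\P(Y\in\cC(X)\mid Y=y).
\]

A finite-sample guarantee for this criterion was obtained by \citet{bdb}. They allow the classes to be collected into groups $k$ with weights $w(k)$. Their method, label-weighted conformal prediction, thresholds the score at the $1-\alpha$ quantile of $\sum_kw(k)P_k$. Here $P_k$ is the empirical distribution of the $N_k$ calibration scores in group $k$, and $P_k=\delta_\infty$ if $N_k=0$. Writing $\cH$ for the information in the calibration group memberships, their Theorem~1 states that
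\begin{equation}\label{eq:old}
\MC_{g,w}(\cC\mid\cH)\ge1-\alpha-\Delta,\qquad \Delta:=\max_{k:N_k>0}\frac{w(k)}{N_k}.
\end{equation}
Their Algorithm~1 therefore uses the quantile at level $1-\alpha+\Delta$. We call its output $\LW$.

When there are many classes, $\Delta$ is small and the main cost lies in the point masses at infinity. The observed groups must make up for the whole weight $W_0$ of the unobserved ones. If $W_0>\alpha$, then $\LW(x)=\cY$, even for a perfect classifier. One can move the weights away from the unobserved groups, but this removes the rarest classes from the objective.

Without assumptions, nothing can be learned about a particular unobserved class. However, macro-coverage involves only the total coverage of these classes. Many of them are missing by chance, and classes that happened to appear once or twice carry information about that total.

\paragraph{Our contribution.}
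We prove a version of \eqref{eq:old} in which the mass at infinity is replaced by any lower confidence band for the score distribution of the unobserved groups (Theorem~\ref{thm:credit}). The zero band recovers \eqref{eq:old} with a slightly smaller error term. We then construct a band that is valid for every distribution. This gives subsets of $\LW$ with macro-coverage at least $1-\alpha$, for which the cost $W_0$ is replaced by a quantity $\kappa$ that can tend to zero while $W_0$ tends to one (Theorem~\ref{thm:main}). Finally, we show that no valid method improves on $\kappa$ throughout a small neighborhood of any label distribution (Theorem~\ref{thm:opt}). For the new sets, the $\cH$-conditional guarantee holds with probability $1-\delta$ rather than surely, where $\delta$ can be polynomially small. We prove that some such relaxation is necessary.

\subsection{Related work}

The proof of \eqref{eq:old} adapts the analysis of group-weighted conformal prediction by \citet{bb}, who show that the term $\Delta$ is essentially tight and who also place unobserved groups at infinity. Our proof of Theorem~\ref{thm:credit} refines their ghost-sample argument. If the class probabilities are known, weighted conformal prediction applies directly \citep{tibs,podkopaev}; here they are unknown. \citet{octadion} predict thresholds for classes without calibration data from the geometry of the classifier, and their claims for those classes are empirical. \citet{xie} use Good--Turing ideas to handle new labels at test time, with marginal coverage as the target.

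Technically, our work draws on the unseen species problem. Extrapolation with signed functions of the counts goes back to \citet{good}. Assumption-free lower bounds on the number of species, based on moment problems and linear programs, were developed by \citet{harris}, \citet{efron} and \citet{mao}. The gain of a logarithmic factor in sample size was discovered by \citet{valiant}. \citet{wu} obtained minimax rates for support size from Chebyshev polynomials and moment-matched priors, and we use both devices. The duality between such estimators and lower bounds is studied by \citet{polyanskiy}, and one-sided bounds on support size by \citet{pinto} and \citet{wang}. These works concern functionals of the label distribution. Our problem requires a one-sided band for a whole score distribution, where the scores may depend arbitrarily on class prevalence.

\section{Method}

We first show how a lower bound on the coverage of the unobserved groups can be used in calibration. We then construct such a bound and study its optimality.

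\emph{Setting.} The calibration points $(X_i,Y_i)$, $i\in[n]$, and the test point $(X_{n+1},Y_{n+1})$ are i.i.d. The score $s:\cX\times\cY\to\R$ is fixed, and $S_i=s(X_i,Y_i)$. A map $g:\cY\to\cK$ divides the labels into $K=|\cK|$ groups, with probabilities $\rho(k)=\P(g(Y)=k)>0$ and weights $w(k)\ge0$ that sum to one. Let $\cH=\sigma(g(Y_1),\dots,g(Y_n))$. As in \citet{bdb},
\[
\MC_{g,w}(\cC\mid\cH)=\sum_{k\in\cK}w(k)\,\P\bigl(Y_{n+1}\in\cC(X_{n+1})\mid g(Y_{n+1})=k,\cH\bigr).
\]
For fixed weights, $\MC_{g,w}(\cC)$ is the expectation of this quantity.

Let $F_k$ be the distribution function of $s(X,Y)$ given $g(Y)=k$, and let $F=\sum_kw(k)F_k$. Write $\Q_\beta(F)=\inf\{t:F(t)\ge\beta\}$, with $\inf\emptyset=\infty$. An oracle that knew $F$ would threshold the score at $\Q_{1-\alpha}(F)$.

\subsection{Label-weighted conformal prediction with a credit}

Let $\cK_+$ and $\cK_0$ be the sets of groups with $N_k>0$ and $N_k=0$. For $k\in\cK_+$, let $\widehat F_k$ be the empirical distribution function of the scores in group $k$. Define
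\[
\widehat F_+(t)=\sum_{k\in\cK_+}w(k)\widehat F_k(t),\qquad
U(t)=\sum_{k\in\cK_0}w(k)F_k(t),\qquad
W_0=\sum_{k\in\cK_0}w(k).
\]
Thus $U(t)$ is the unknown contribution of the unobserved groups to the coverage at threshold $t$. A \emph{credit} is a nondecreasing, right-continuous function $D:\R\to[0,W_0]$ computed from the calibration data. It gives the prediction set
\begin{equation}\label{eq:set}
\cC_{\beta,D}(x)=\{y\in\cY:s(x,y)\le\widehat t\,\},\qquad
\widehat t=\inf\{t:\widehat F_+(t)+D(t)\ge\beta\}.
\end{equation}

\begin{theorem}\label{thm:credit}
Let the weights $w$ and the level $\beta\in(0,1]$ be $\cH$-measurable. For any credit $D$,
\[
\MC_{g,w}(\cC_{\beta,D}\mid\cH)\ \ge\ \beta-\frac{n}{n+1}\,\Delta-\P\bigl(D(t)>U(t)\text{ for some }t\mid\cH\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:credit}. For $D=0$ and $\beta=1-\alpha$, the set \eqref{eq:set} is the label-weighted set and the last term vanishes, so the theorem implies \eqref{eq:old}. The saving of $\Delta/(n+1)$ is small, but it will pay for the failure probability of a nonzero credit.

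\subsection{A distribution-free credit}

From now on the weights are fixed and $\alpha\in(0,1)$. Choose an integer $1\le m\le n/4$ and a number $0<\delta\le\min\{\alpha,1/K\}$. For a polynomial $f(x)=\sum_lc_lx^l$ of degree at most $n$, put
\[
u_f(j)=\sum_lc_l\,\frac{j(j-1)\cdots(j-l+1)}{n(n-1)\cdots(n-l+1)},\qquad j=0,\dots,n.
\]
Then $u_f(0)=f(0)$, and $\E u_f(N)=f(x)$ when $N\sim\mathrm{Bin}(n,x)$. Let $\cQ_m$ be the set of real polynomials $q$ of degree at most $m$ with $q(0)=1$. Each $q\in\cQ_m$ gives an estimate of $U$,
\[
R_q(t)=-\sum_{k\in\cK_+}w(k)\,u_{q^2}(N_k)\,\widehat F_k(t).
\]
Conditioning on $\cH$ shows that
\begin{equation}\label{eq:bias}
\E[U(t)-R_q(t)]=B_q(t):=\sum_{k\in\cK}w(k)\,q(\rho(k))^2F_k(t)\ \ge\ 0 .
\end{equation}
In words, every $R_q$ is biased in the safe direction, whatever the distribution. We may therefore take the largest of these estimates, after subtracting a penalty for noise. Define
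\begin{gather*}
\|q\|^2=\int_0^1q^2\,d\mu,\qquad \mu(dx)=\frac{(2m+1)\,dx}{\pi\sqrt{x(1-x)}},\\
\eta=12\Bigl(1+\frac{2m}{\sqrt n}\Bigr)\exp\Bigl(\frac{2m^2}{n-2m}\Bigr)\,\|w\|_2\Bigl(1+\sqrt{\log(60n^2K/\delta^2)}\Bigr),
\end{gather*}
and take the credit
\begin{equation}\label{eq:D}
D(t)=\min\Bigl\{W_0,\ \sup_{t'\le t}\ \sup_{q\in\cQ_m}\bigl(R_q(t')-\eta\|q\|^2\bigr)_+\Bigr\}.
\end{equation}
This is a step function that jumps only at calibration scores. At each score, $R_q-\eta\|q\|^2$ is quadratic in the $m$ free coefficients of $q$, so its supremum is either infinite or found by solving a linear system.

\begin{algorithm}[h]
\caption{Label-weighted conformal prediction with a credit for unobserved groups}\label{alg}
\begin{algorithmic}[1]
\Require Calibration data, score $s$, grouping $g$, weights $w$, level $\alpha$, parameters $m$ and $\delta$
\State Compute $\widehat F_+$, $\Delta$ and the credit $D$ in \eqref{eq:D}
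\State $\beta\gets1-\alpha+\frac n{n+1}\Delta+\delta$
\State $\widehat t\gets\inf\{t:\widehat F_+(t)+D(t)\ge\beta\}$
\State \Return $\cC(x)=\{y\in\cY:s(x,y)\le\widehat t\,\}$
\end{algorithmic}
\end{algorithm}

The efficiency of Algorithm~\ref{alg} is governed by
\begin{equation}\label{eq:kappa}
\kappa(m,r)=\min_{q\in\cQ_m}\Bigl\{\sum_{k\in\cK}w(k)\,q(\rho(k))^2+r\|q\|^2\Bigr\},\qquad r>0.
\end{equation}
This is the Christoffel function of the measure $\sum_kw(k)\delta_{\rho(k)}+r\mu$, evaluated at zero. The algorithm does not need to know it.

\begin{theorem}\label{thm:main}
For every distribution of $(X,Y)$, the output of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}[(a)]
\item $\MC_{g,w}(\cC)\ge1-\alpha$. Moreover, $\MC_{g,w}(\cC\mid\cH)\ge1-\alpha$ with probability at least $1-\delta$.
\item If $\delta\le\min_kw(k)/(n+1)^2$, then $\cC(x)\subseteq\LW(x)$ for every $x$ and every calibration set.
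\item Let $r\ge3\eta/(1-\alpha)$ and $\kappa=\kappa(m,r)$. With probability at least $1-\delta^2$,
\[
\widehat t\le\Q_{1-\alpha+\kappa}(F).
\]
If all $F_k$ are equal and $\kappa<1$, then on the same event $\widehat t\le\Q_{(1-\alpha)/(1-\kappa)}(F)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Particular choices of $q$, given in Appendix~\ref{app:kappa}, lead to explicit bounds.

\begin{proposition}\label{prop:kappa}
For every $x_0\in(0,1)$,
\[
\kappa(m,r)\le\sum_kw(k)\min\Bigl\{1,\frac1{4m^2\rho(k)}\Bigr\}+r,
\qquad
\kappa(m,r)\le\sum_{k:\rho(k)<x_0}w(k)+4e^{-2m\sqrt{x_0}}+3r .
\]
\end{proposition}

For uniform weights, $\|w\|_2=K^{-1/2}$. We can then take $4m^2\approx n\log K/(1+\varepsilon)$ while keeping $r$ polynomially small in $K$; see Theorem~\ref{thm:opt}(a). A group thus contributes little to $\kappa$ once $n\rho(k)\gg1/\log K$. By comparison, it contributes little to $\E W_0=\sum_kw(k)(1-\rho(k))^n$ only when $n\rho(k)\gg1$.

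\subsection{Optimality at every label distribution}

We now consider ordinary macro-coverage, so $\cY=[K]$, $g(y)=y$ and $w(y)=1/K$. Take $\cX=\{0,1,\dots,K\}$ and $s(x,y)=\mathbf 1\{x\ne y\}$. Under the distribution $P_{p,a}$, the label has law $p$, and given the label, $X=Y$ with probability $a$ and $X=0$ otherwise. This describes a classifier that either names the correct class or abstains. For $a\ge1-\alpha$, the oracle set has at most one element. We ask how large $a$ must be for a method to certify small sets.

A possibly randomized method is \emph{valid} if $\MC(\cC)\ge1-\alpha$ for every distribution on $\cX\times\cY$ with positive label probabilities. We say that $p'$ is \emph{$\vartheta$-close} to $p$ if, for some $c\in[1-\vartheta,1+\vartheta]$,
\[
\sup_x\,\bigl|\#\{y:c\,p'(y)\le x\}-\#\{y:p(y)\le x\}\bigr|\le\vartheta K .
\]
This says that the two distributions have nearly the same histogram of class probabilities.

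\begin{theorem}\label{thm:opt}
Fix $\alpha,\varepsilon\in(0,1)$ and $b\ge1$. The following holds for all $K$ larger than a constant depending only on $(\alpha,\varepsilon,b)$. Let $\sqrt K/\log K\le m\le K^b$, $n\le K^b$ and $a\in[1-\alpha,1]$, and let $p$ be any label distribution with positive entries. Put
\[
n_*=\frac{4m^2}{\log K},\qquad r=K^{-\varepsilon/5},\qquad\vartheta=K^{-\varepsilon/6},
\]
and let $\kappa=\kappa(m,r)$ be computed with $\rho=p$.
\begin{enumerate}[(a)]
\item If $n\ge(1+\varepsilon)n_*$ and $\delta=1/(K(n+1)^2)$, then all parts of Theorem~\ref{thm:main} apply with this $r$. In particular, if $a(1-\kappa)\ge1-\alpha$, then Algorithm~\ref{alg} has $\E|\cC(X_{n+1})|\le1+1/n$ under $P_{p,a}$.
\item If $n\le(1-\varepsilon)n_*$, then for every valid method there is a positive label distribution $p'$, $\vartheta$-close to $p$, such that under $P_{p',a}$,
\[
\E|\cC(X_{n+1})|\ge(1-a)K\,\bigl[\,1-\alpha-a(1-\kappa)-\vartheta\,\bigr].
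\]
\item If a method satisfies $\MC(\cC\mid\cH)\ge1-\alpha$ almost surely for every distribution, then under $P_{p,a}$,
\[
\E|\cC(X_{n+1})|\ge(1-a)K\,\bigl[\,1-\alpha-a(1-\E W_0)\,\bigr].
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. Parts (a) and (b) identify $(1-\alpha)/(1-\kappa)$ as the critical accuracy. Above it, Algorithm~\ref{alg} returns at most about one label. At a fixed $a<1$ that lies a fixed distance below it, any valid method with slightly fewer examples needs a constant fraction of all labels at some nearby $p'$. This holds even for a method designed with $p$ and $a$ in mind. Part (c) shows that the cost $W_0$ paid by $\LW$ cannot be avoided if the conditional guarantee must hold surely.

\section{Example: Zipf's law}

Let $p(y)\propto1/y$ on $[K]$, with uniform weights and arbitrary score distributions $F_1,\dots,F_K$. Suppose that $K\to\infty$ and $K\ll n\ll K\log K$.

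Since $p(y)\le1/(y\log K)$, the expected fraction of observed classes is at most $\gamma(1+\log(1/\gamma))$, where $\gamma=n/(K\log K)\to0$. Hence $W_0\to1$ in probability, and $\LW(x)=\cY$ for all $x$ with probability tending to one.

Now run Algorithm~\ref{alg} with $m=\lfloor\sqrt{n\log K/6}\rfloor$ and $\delta=1/(K(n+1)^2)$. Its macro-coverage is at least $1-\alpha$. Apply Theorem~\ref{thm:opt}(a) with $\varepsilon=1/2$, and Proposition~\ref{prop:kappa} with $x_0=1/(K(1+\log K))\le\min_yp(y)$. For large $K$, with probability at least $1-\delta^2$, the output is contained in the oracle set of level
\[
1-\alpha+4\exp\bigl(-0.8\sqrt{n/K}\bigr)+3K^{-1/10}=1-\alpha+o(1).
\]
If instead $\min_yp(y)\ge c/K$ for a constant $c>0$, the same argument gives level $1-\alpha+o(1)$ for $K/\log K\ll n\ll K$. In that case there are far fewer calibration examples than classes.

\section{Discussion}

A distribution-free macro-coverage guarantee does not require most classes to appear in the calibration data. The coverage of the missing classes can be certified in aggregate, and the part that cannot be certified is measured by \eqref{eq:kappa}. Our sets are deterministic and use one threshold for all labels, so they can be combined with the size-optimal scores of \citet{ding} and \citet{bdb}.

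\emph{Limitations and future work.} Validity holds in finite samples, but the gain in size is established for large $K$, and we report no experiments. The explicit penalty $\eta$ is too conservative to be useful with a few thousand classes. Theorem~\ref{thm:credit} accepts any lower confidence band, so tighter bands can be substituted directly. Our nonzero credit also requires weights that are fixed in advance. Finally, the lower bound is for uniform weights, and it assumes that the calibration sample is the only source of information about which classes are rare.

\appendix

\section{Proof of Theorem~\ref{thm:credit}}\label{app:credit}

\begin{proof}
We condition on $\cH$ throughout. The scores are then independent, with $S_i\sim F_{g(Y_i)}$. The function $U$ and the point weights $a_i=w(g(Y_i))/N_{g(Y_i)}\le\Delta$ are fixed.

Let $\Phi=\widehat F_++U$, which is a distribution function, and let $T=\Q_\beta(\Phi)$. Functions are evaluated at $\infty$ by taking limits. If $D\le U$ everywhere, then $\widehat t\ge T$. The macro-coverage equals $\E F(\widehat t\,)$, so it suffices to show that
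\begin{equation}\label{eq:goal}
\E F(T)\ge\beta-\tfrac n{n+1}\Delta .
\end{equation}

Let $S_i'$ be an independent copy of $S_i$. Write $\Phi^{(i)}$ and $T^{(i)}$ for $\Phi$ and $T$ computed with $S_i'$ in place of $S_i$. We have $F=U+\sum_ia_iF_{g(Y_i)}$, and exchanging $S_i$ with $S_i'$ gives $\P(S_i'\le T)=\P(S_i\le T^{(i)})$. Therefore $\E F(T)=\E\Sigma$, where
\[
\Sigma=U(T)+\sum_{i=1}^na_i\,\P\bigl(S_i\le T^{(i)}\mid S_1,\dots,S_n\bigr).
\]

Call $i$ \emph{safe} if $\Phi(S_i-)+a_i<\beta$. For a safe $i$ and any $t<S_i$, we have $\Phi^{(i)}(t)\le\Phi(t)+a_i<\beta$. Hence $S_i\le T^{(i)}$ for every value of $S_i'$. Every $i$ with $S_i<T$ is safe, because $\Phi(S_i-)+a_i\le\Phi(S_i)<\beta$.

If every $i$ with $S_i\le T$ is safe, then $\Sigma\ge\Phi(T)\ge\beta$. Otherwise some $i$ has $S_i=T$ and $\Phi(T-)+a_i\ge\beta$. For this $i$, the event $S_i'\ge S_i$ implies $\Phi^{(i)}(t)=\Phi(t)<\beta$ for all $t<S_i$, and so $S_i\le T^{(i)}$. Writing $V_i=F_{g(Y_i)}(S_i-)$, we obtain
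\[
\Sigma\ge\Phi(T-)+a_i(1-V_i)\ge\beta-a_iV_i .
\]
In both cases $\Sigma\ge\beta-\Delta\max_iV_i$. The $V_i$ are independent, and each is stochastically no larger than a uniform variable on $[0,1]$. Thus $\E\max_iV_i\le n/(n+1)$, which proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need two lemmas. The first bounds the numbers $u_f(j)$, which are the coefficients of $f$ in the Bernstein basis. A bound of this type appears in \citet{vinayak}. The form of the exponent and of the prefactor below is what allows the two sample sizes in Theorem~\ref{thm:opt} to match.

\begin{lemma}\label{lem:coef}
If $f$ has degree at most $L\le n/2$ and $|f|\le1$ on $[0,1]$, then
\[
\max_{0\le j\le n}|u_f(j)|\le3\Bigl(1+\frac L{\sqrt n}\Bigr)\exp\Bigl(\frac{L^2}{2(n-L)}\Bigr).
\]
\end{lemma}

\begin{proof}
Since $u_f(0)=f(0)$ and $u_f(n)=f(1)$, we may assume $0<j<n$. Unbiasedness of $u_f$ gives the polynomial identity
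\[
\Psi(z):=(1+z)^nf\Bigl(\frac z{1+z}\Bigr)=\sum_{i=0}^n\binom niu_f(i)z^i .
\]
Put $x=j/n$. Write the circle $|z|=x/(1-x)$ as $z=\omega^2$, with $\arg\omega=\phi\in[0,\pi)$. Let $y_0=2\sqrt{x(1-x)}$ and $y=y_0\sin\phi$. Then
\[
|1\mp\mathrm i\omega|^2=\frac{1\pm y}{1-x},\qquad
1-\frac{2z}{1+z}=\frac{\zeta+\zeta^{-1}}2\quad\text{for }\zeta=\frac{1-\mathrm i\omega}{1+\mathrm i\omega}.
\]
By the maximum principle, a polynomial of degree at most $L$ that is bounded by one on $[-1,1]$ is bounded by $|\zeta|^L$ at $(\zeta+\zeta^{-1})/2$ when $|\zeta|\ge1$. Set $n'=n-L$. Using $1+z=(1-\mathrm i\omega)(1+\mathrm i\omega)$, and continuity at $z=-1$, we get
\[
(1-x)^n|\Psi(z)|\le(1+y)^L(1-y^2)^{n'/2}\le e^{Ly-n'y^2/2}\le\psi(y):=e^{L^2/(2n')}e^{-n'(y-L/n')_+^2/2}.
\]
The function $\psi$ is nonincreasing, and $\sin\phi\ge2\phi/\pi$ on $[0,\pi/2]$. Cauchy's formula therefore gives
\[
\binom njx^j(1-x)^{n-j}|u_f(j)|\le\frac2\pi\int_0^{\pi/2}\psi(y_0\sin\phi)\,d\phi
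\le\frac1{y_0}\int_0^\infty\psi(y)\,dy=\frac{e^{L^2/(2n')}}{y_0}\Bigl(\frac L{n'}+\sqrt{\frac\pi{2n'}}\Bigr).
\]
Finally, $\binom njx^j(1-x)^{n-j}\ge(8nx(1-x))^{-1/2}=1/(y_0\sqrt{2n})$ by \citet[Lemma~17.5.1]{cover}. Since $n'\ge n/2$, we conclude that $|u_f(j)|\le(2\sqrt2\,L/\sqrt n+\sqrt{2\pi})\,e^{L^2/(2n')}$.
\end{proof}

Set $\widetilde F_k=\widehat F_k$ if $N_k>0$, and $\widetilde F_k=F_k$ otherwise. For $h:\{0,\dots,n\}\to\R$, define
\[
Z_h(t)=\sum_kw(k)h(N_k)\widetilde F_k(t),\qquad\text{so that}\qquad
\E Z_h(t)=\sum_kw(k)\,\E[h(N_k)]\,F_k(t).
\]

\begin{lemma}\label{lem:conc}
If $0\le h\le M$ and $x>0$, then
\[
\P\Bigl(\sup_t|Z_h(t)-\E Z_h(t)|>M\|w\|_2(1+x)\Bigr)\le30\,nKe^{-x^2}.
\]
\end{lemma}

\begin{proof}
Fix $t$ and write $Z=Z_h(t)$. Sort the calibration points into $2K$ cells according to their group and to whether their score is at most $t$. The $k$th term of $Z$ lies in $[0,Mw(k)]$ and depends only on the two cell counts of group $k$.

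The cell counts have the law of independent Poisson variables, with total mean $n$, conditioned to sum to $n$. The conditioning event has probability at least $1/(e\sqrt n)$. Extend $h$ by zero beyond $n$, and let $Z'$ be an independent copy of $Z$. Jensen's inequality, removal of the conditioning in both copies, and Hoeffding's lemma give
\[
\E e^{\lambda(Z-\E Z)}\le\E e^{\lambda(Z-Z')}\le e^2n\,\E_{\mathrm{Poi}}\,e^{\lambda(Z-Z')}\le e^2n\,e^{\lambda^2M^2\|w\|_2^2/4}\qquad(\lambda\in\R).
\]
Hence $\P(|Z-\E Z|>M\|w\|_2x)\le2e^2ne^{-x^2}$. The same bound holds for $Z_h(t-)$ and $Z_h(\infty)$.

Both $Z_h$ and $\bar Z=\E Z_h$ are nondecreasing and right-continuous, and both vanish at $-\infty$. We may assume $\bar Z(\infty)>0$. Put $t_i=\inf\{t:\bar Z(t)\ge i\bar Z(\infty)/K\}$ for $0<i<K$, with $t_0=-\infty$ and $t_K=\infty$. Then $\bar Z(t_i-)-\bar Z(t_{i-1})\le M/K$. By monotonicity, $\sup_t|Z_h-\bar Z|$ exceeds the largest deviation at the points $t_i$ and $t_i-$ by at most $M/K\le M\|w\|_2$. A union bound over at most $2K$ points finishes the proof, since $4e^2<30$.
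\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first control all the estimates $R_q$ on one event. Substitute $x=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$. Polynomials in $x$ become cosine polynomials of the same degree, and $\mu$ becomes $(2m+1)\,d\theta/\pi$. For $i=0,\dots,2m$, let
\[
\theta_i=\frac{(2i+1)\pi}{2(2m+1)},\qquad x_i=\sin^2(\theta_i/2),\qquad
f_i(x)=\frac1{2m+1}\Bigl(1+2\sum_{l=1}^{2m}\cos(l\theta_i)\cos(l\theta)\Bigr).
\]
By discrete orthogonality of the cosines, the $f_i$ are the Lagrange basis for the nodes $x_i$. They satisfy $|f_i|\le2$ on $[0,1]$ and $\int f_i\,d\mu=1$. For $q\in\cQ_m$, it follows that
\begin{equation}\label{eq:lagrange}
q^2=\sum_iq(x_i)^2f_i,\qquad\|q\|^2=\sum_iq(x_i)^2 .
\end{equation}
Also $\|q\|^2\ge q(0)^2=1$, by Cauchy--Schwarz applied to the $2m+1$ Fourier coefficients of $q$.

Write $\eta=2M\tau$, where
\[
M=6\Bigl(1+\frac{2m}{\sqrt n}\Bigr)e^{2m^2/(n-2m)},\qquad\tau=\|w\|_2\Bigl(1+\sqrt{\log(60n^2K/\delta^2)}\Bigr)\le\frac\eta{12}.
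\]
Lemma~\ref{lem:coef} gives $|u_{f_i}|\le M$. Apply Lemma~\ref{lem:conc} to the positive and negative parts of each $u_{f_i}$, and to the constant function $1$. There are $4m+3\le2n$ functions in all. So there is an event $\mathcal E$ of probability at least $1-\delta^2$ on which
\[
\sup_t|Z_{u_{f_i}}-\E Z_{u_{f_i}}|\le\eta\ \text{ for all }i,\qquad\sup_t|\widehat F_++U-F|\le\tau .
\]
Since $u_{q^2}(0)=1$, we have $U-R_q=Z_{u_{q^2}}$. By linearity, \eqref{eq:bias} and \eqref{eq:lagrange}, on $\mathcal E$,
\[
|U(t)-R_q(t)-B_q(t)|\le\eta\|q\|^2\qquad\text{for all }t\text{ and all }q\in\cQ_m .
\]
Now $B_q\ge0$, and $U$ is nondecreasing with values in $[0,W_0]$. Hence on $\mathcal E$,
\begin{equation}\label{eq:band}
U(t)-B_q(t)-2\eta\|q\|^2\le D(t)\le U(t)\qquad\text{for all }t\text{ and all }q\in\cQ_m .
\end{equation}

\emph{Part (a).} Let $\xi=\P(\mathcal E^c\mid\cH)$. If $\beta\le1$, Theorem~\ref{thm:credit} and \eqref{eq:band} give
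\[
\MC_{g,w}(\cC\mid\cH)\ge1-\alpha+\delta-\xi .
\]
If $\beta>1$, then $\cC(x)=\cY$, and the same inequality holds because $\delta\le\alpha$. Both claims follow, since $\E\xi\le\delta^2\le\delta$ and, by Markov's inequality, $\P(\xi>\delta)\le\delta$.

\emph{Part (b).} We have $\Delta\ge\min_kw(k)/n$, so $\delta\le\Delta/(n+1)$ and $\beta\le1-\alpha+\Delta$. As $D\ge0$, it follows that $\widehat t\le\inf\{t:\widehat F_+(t)\ge1-\alpha+\Delta\}$. This is the threshold of $\LW$.

\emph{Part (c).} Let $q$ attain the minimum in \eqref{eq:kappa}, and write $\kappa=B+r\|q\|^2$ with $B=B_q(\infty)$. Since $\Delta$ and $\delta$ are at most $\|w\|_2\le\tau$, we have $\beta\le1-\alpha+2\tau$. On $\mathcal E$,
\[
\widehat F_++D\ge F-B_q-2\eta\|q\|^2-\tau .
\]
Because $3\tau\le\eta\|q\|^2$, we conclude that $\widehat t\le t$ whenever
\begin{equation}\label{eq:suff}
F(t)-B_q(t)\ge1-\alpha+3\eta\|q\|^2 .
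\end{equation}
If $F(t)\ge1-\alpha+\kappa$, then \eqref{eq:suff} holds because $B_q(t)\le B$ and $r\ge3\eta$. If all $F_k$ are equal, the left side of \eqref{eq:suff} is $(1-B)F(t)=(1-\kappa)F(t)+r\|q\|^2F(t)$. In that case $F(t)\ge(1-\alpha)/(1-\kappa)$ suffices, because $r(1-\alpha)\ge3\eta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}

\begin{proof}
With $x=\sin^2(\theta/2)$, the normalized Dirichlet kernel
\[
J_d(x)=\frac{1+2\sum_{l=1}^d\cos(l\theta)}{2d+1}=\frac{\sin((2d+1)\theta/2)}{(2d+1)\sin(\theta/2)}
\]
has degree $d$ and $J_d(0)=1$. It satisfies $J_d(x)^2\le\min\{1,1/((2d+1)^2x)\}$ on $(0,1]$, and $\|J_d\|^2=(2m+1)/(2d+1)$. Taking $q=J_m$ gives the first bound.

Next let $T_d$ be the Chebyshev polynomial of degree $d$, and define
\[
C_{d,x_0}(x)=T_d\Bigl(\frac{1+x_0-2x}{1-x_0}\Bigr)\Big/T_d\Bigl(\frac{1+x_0}{1-x_0}\Bigr).
\]
The denominator equals $\cosh(2d\operatorname{artanh}\sqrt{x_0})\ge\frac12e^{2d\sqrt{x_0}}$. Therefore
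\begin{equation}\label{eq:cheb}
C_{d,x_0}(0)=1,\qquad C_{d,x_0}^2\le1\text{ on }[0,1],\qquad C_{d,x_0}^2\le4e^{-4d\sqrt{x_0}}\text{ on }[x_0,1].
\end{equation}
The second bound follows by taking $q=C_{\lceil m/2\rceil,x_0}J_{\lfloor m/2\rfloor}$, for which $\|q\|^2\le3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Write $\ell=\log K$. Asymptotic statements refer to $K\to\infty$ and are uniform in $m$, $n$, $p$, $a$ and the method.

\begin{proof}[Proof of part (a)]
We have $2m/\sqrt n\le\sqrt\ell$ and $m/n\le\ell/(4m)\to0$. So for large $K$ the parameters $m$ and $\delta$ are admissible, and $2m^2/(n-2m)\le(1+o(1))\,\ell/(2+2\varepsilon)$. Since $\|w\|_2=K^{-1/2}$ and $\log(n/\delta)=O(\ell)$,
\[
\eta\le K^{-\varepsilon/(2+2\varepsilon)+o(1)}\le K^{-\varepsilon/4+o(1)}=o(r).
\]
Hence Theorem~\ref{thm:main} applies. This calculation does not involve the score distributions.

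Under $P_{p,a}$, all $F_k$ are equal and $F(0)=a$. If $a(1-\kappa)\ge1-\alpha$, then $\widehat t\le0$ with probability at least $1-\delta^2$. On that event the set has at most one element, so its expected size is at most $1+K\delta^2\le1+1/n$.
\end{proof}

Parts (b) and (c) use the following observation. Modify $P_{p,a}$ so that $X=0$ almost surely for the labels in a set $\cY_0$. Under the modified distribution,
\begin{equation}\label{eq:hidden}
\MC(\cC)\le a\Bigl(1-\frac{|\cY_0|}K\Bigr)+\frac{\E|\cC(0)|}K ,
\end{equation}
and the same inequality holds conditionally on $\cH$. Under $P_{p,a}$ itself, $\E|\cC(X_{n+1})|\ge(1-a)\,\E|\cC(0)|$.

\begin{proof}[Proof of part (b)]
We construct two priors on the label distribution that the data cannot distinguish. The first stays close to $p$. The second gives probability zero to a fraction of about $\kappa$ of the classes. Set
\[
\bar n=\frac{n_*}{1+\varepsilon}\ge\frac{2K}{\ell^3},\qquad A=\ell^4,\qquad x_0=\frac A{\bar n},\qquad I=[0,9x_0],\qquad d=\lfloor m/\ell\rfloor,\qquad L=2m-2d .
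\]
Note that $n\le(1-\varepsilon^2)\bar n$ and $4m^2/\bar n=(1+\varepsilon)\ell$. We call a quantity \emph{negligible} if it is $O(K^{-c})$ for every $c$. The total variation norm of a measure is denoted by $|\cdot|$.

\emph{Step 1: matching moments.} Let $\nu_p=K^{-1}\sum_y\delta_{p(y)}$ and $\nu_0=\nu_p+r\mu$. We use Gauss--Radau quadrature \citep[Section~1.4]{gautschi}: if a finite positive measure $\nu_0$ on $[0,1]$ has infinite support, then there is a positive measure $\nu_1$, supported on $0$ and $m$ points $b_1,\dots,b_m\in(0,1)$, with the same moments of orders $0,\dots,2m$.

For $q\in\cQ_m$ we have $\int q^2d\nu_0=\int q^2d\nu_1\ge\nu_1(\{0\})$, with equality for $q(x)=\prod_i(1-x/b_i)$. Hence $\nu_1(\{0\})=\kappa$.

To leave the common classes unchanged, we localize with $\varphi=C_{d,x_0}^2$. Define
\[
\sigma=\varphi\cdot(\nu_1-\nu_0)\big|_{[0,x_0]},\qquad\Pi_0=\nu_0\big|_I,\qquad\Pi_1=\Pi_0+\sigma .
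\]
By \eqref{eq:cheb}, $\Pi_1$ is a positive measure with $\Pi_1(\{0\})=\kappa$, while $\Pi_0(\{0\})=0$. Let $K_1=\#\{y:p(y)\in I\}$. Then
\[
|\Pi_0|=K_1/K+r',\qquad\text{where } r'=r\mu(I)\asymp r\ell^{5/2}=o(\vartheta).
\]

If $h$ is a polynomial of degree at most $L$, then $\int_{[0,1]}h\varphi\,d(\nu_1-\nu_0)=0$. Moreover $|\nu_0|=|\nu_1|=O(K^b)$, and $\varphi$ is negligible on $[x_0,1]$ because $d\sqrt{x_0}\asymp\ell^{3/2}$. Thus
\begin{equation}\label{eq:annih}
\int h\,d\sigma\text{ is negligible, uniformly over }\deg h\le L\text{ with }\sup_{[0,1]}|h|\le2 .
\end{equation}
Taking $h=1$ shows that $|\Pi_1|-|\Pi_0|$ is negligible, and that $|\sigma|\le2\nu_0([0,x_0])+o(1)\le3$.

\emph{Step 2: the Poisson mixtures are close.} Let $h_j(x)=e^{-\bar nx}(\bar nx)^j/j!$, and put $Q_i(j)=\int h_j\,d\Pi_i$ for $i=0,1$. Fix $j\le8A$ and set $v=L/\bar n=o(1)$. For $x=\sin^2((\theta\pm\mathrm iv)/2)$ with $\theta\in[-\pi,\pi]$,
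\[
|x|=\sin^2(\theta/2)+\sinh^2(v/2)\ge\theta^2/\pi^2,\qquad|x|-\operatorname{Re}x\le2\sinh^2(v/2).
\]
It follows that
\[
|h_j(x)|=e^{\bar n(|x|-\operatorname{Re}x)}h_j(|x|)\le e^{2\bar n\sinh^2(v/2)}\min\bigl\{1,\,2^je^{-\bar n\theta^2/(2\pi^2)}\bigr\}.
\]
The integral of the last factor over $\theta$ is $O(\sqrt{A/\bar n})$. The function $\theta\mapsto h_j(\sin^2(\theta/2))$ is even, entire and $2\pi$-periodic. Shifting the contour by $\pm\mathrm iv$ bounds its $l$th Fourier coefficient by
\[
O\bigl(\sqrt{A/\bar n}\bigr)\,e^{2\bar n\sinh^2(v/2)-v|l|}.
\]
Its Fourier sum of order $L$ is a polynomial in $x$ of degree at most $L$. On $[0,1]$, this polynomial differs from $h_j$ by at most
\[
O\Bigl(\frac{\sqrt A}{v\sqrt{\bar n}}\Bigr)e^{2\bar n\sinh^2(v/2)-vL}
=K^{o(1)}e^{-(1+o(1))L^2/(2\bar n)}=K^{-(1+\varepsilon)/2+o(1)} .
\]
Together with \eqref{eq:annih} and $|\sigma|\le3$, this gives $|Q_1(j)-Q_0(j)|\le K^{-(1+\varepsilon)/2+o(1)}$ for $j\le8A$.

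For these $j$, the interval $[j/\bar n,(j+1)/\bar n]$ lies in $I$. On that interval $h_j\ge e^{-2}(j+1)^{-1/2}$, and $\mu$ has density at least $(2m+1)/(3\pi\sqrt{x_0})$. Hence $Q_0(j)\ge rK^{-o(1)}$. For the remaining $j$,
\[
\sum_{j>8A}|Q_1(j)-Q_0(j)|\le3\,\P(\mathrm{Poi}(A)>8A)\le3e^{-6A}.
\]
Combining these bounds,
\[
\bigl\|\sqrt{Q_0}-\sqrt{Q_1}\bigr\|_2^2\le\sum_{j\le8A}\frac{(Q_1(j)-Q_0(j))^2}{Q_0(j)}+3e^{-6A}\le K^{-1-4\varepsilon/5+o(1)} .
\]

Let $\bar Q_i=Q_i/|\Pi_i|$. For nonzero vectors $u,u'$, the distance between $u/\|u\|_2$ and $u'/\|u'\|_2$ is at most $2\|u-u'\|_2/\|u\|_2$. Total variation distance is at most the Hellinger distance $\|\sqrt{\,\cdot\,}-\sqrt{\,\cdot\,}\|_2$, whose square is subadditive over products. Since $K_1\le K|\Pi_0|$, we obtain
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\bigl(\bar Q_0^{\otimes K_1},\bar Q_1^{\otimes K_1}\bigr)\le2\sqrt K\,\bigl\|\sqrt{Q_0}-\sqrt{Q_1}\bigr\|_2\le K^{-2\varepsilon/5+o(1)}=o(\vartheta).
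\end{equation}

\emph{Step 3: the priors.} Under prior $i$, set $z_y=p(y)$ if $p(y)\notin I$, and draw the other $K_1$ values $z_y$ independently from $\Pi_i/|\Pi_i|$. Let $\Lambda=\sum_yz_y$ and $p'=z/\Lambda$, with $p'=p$ if $\Lambda=0$. The data come from $P_{p',a}$, modified as in \eqref{eq:hidden} on $\cY_0=\{y:z_y=0\}$. Under prior $0$, the set $\cY_0$ is empty almost surely.

The mean of the random measure $K^{-1}\sum_{y:p(y)\in I}\delta_{z_y}$ is $\bar\Pi_i=(K_1/K)\,\Pi_i/|\Pi_i|$. By Step~1,
\[
|\bar\Pi_i-\Pi_i|\le2r',\qquad\bigl|\Pi_0-\nu_p|_I\bigr|=r' .
\]
This has three consequences.
\begin{enumerate}[(i)]
\item Under prior $1$, $\E|\cY_0|/K\ge\kappa-2r'$.
\item Under either prior, $|\E\Lambda-1|\le27Kx_0r'+K|\int x\,d\sigma|=o(\vartheta)$, by \eqref{eq:annih} and $Kx_0\le\ell^7$. Also $\operatorname{Var}\Lambda\le81Kx_0^2=O(\ell^{14}/K)$. Chebyshev's inequality gives $\P(|\Lambda-1|>\vartheta)=o(\vartheta)$.
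\item Under prior $0$, $p'$ is $\vartheta$-close to $p$, with $c=\Lambda$, with probability $1-o(\vartheta)$. Indeed, the mean of $\#\{y:z_y\le x\}$ is within $3r'K$ of $\#\{y:p(y)\le x\}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}, the count is within $\vartheta K/2$ of its mean for all $x$, except with probability at most $2e^{-\vartheta^2K/2}$.
\end{enumerate}

\emph{Step 4: conclusion.} Given $z$, generate an independent $\mathrm{Poi}(\bar nz_y)$ number of examples of each class $y$. Give each example the feature $y$ with probability $a$, and $0$ otherwise. By (ii), the bound $n\le(1-\varepsilon^2)\bar n$ and Chebyshev's inequality, there are at least $n$ examples with probability $1-o(\vartheta)$. Given $z$ and this event, the first $n$ examples in a random ordering are an i.i.d.\ calibration sample from the distribution in Step~3.

The passage from counts to examples is the same under both priors. So by \eqref{eq:tv}, the two prior-averaged laws of the calibration sample are at total variation distance $o(\vartheta)$.

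For fixed class-conditional distributions, macro-coverage is a polynomial in the label probabilities. Validity therefore extends by continuity to label distributions with zero entries. Averaging \eqref{eq:hidden} over prior $1$ and using (i) gives
\[
\E|\cC(0)|/K\ge1-\alpha-a(1-\kappa)-o(\vartheta).
\]
Since $0\le|\cC(0)|/K\le1$, the same bound holds under prior $0$. By (iii), it then holds under $P_{p',a}$ for some positive $p'$ that is $\vartheta$-close to $p$. Multiplying by $(1-a)K$ proves the claim.
\end{proof}

\begin{proof}[Proof of part (c)]
Fix a realization of the calibration labels, and let $\cY_0$ be the set of labels that do not occur in it. Modifying $P_{p,a}$ on $\cY_0$ changes neither the probability of this realization nor the conditional law of the calibration data given it. The conditional guarantee for the modified distribution, together with \eqref{eq:hidden}, therefore shows that under $P_{p,a}$,
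\[
\E\bigl[\,|\cC(0)|\mid\cH\,\bigr]\ge K\bigl[1-\alpha-a(1-W_0)\bigr].
\]
Taking expectations and multiplying by $1-a$ completes the proof.
\end{proof}

\end{document}
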